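\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf A Quantitative Small Phase Theorem for MIMO LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The small phase theorem guarantees feedback stability when the phases of two multi-input multi-output (MIMO) linear time-invariant (LTI) systems add up to less than $\pi$. We show that the phases also limit how unstable the loop can be when this condition fails. The systems are square, real rational, and analytic and sectorial in the open right half plane. Instability is measured by a topological entropy, and failure of the condition by a Poisson integral of the excess phase. Both are taken relative to a reference point at which the averaged phase sums lie in $(-\pi,\pi)$. We bound the entropy by the excess without using any gain, and zero excess gives back the small phase theorem. For phase sums within $[-2\pi,2\pi]$ we obtain an explicit bound which, at real reference points, is attained for every sufficiently small excess, and for every excess in the scalar case. At real reference points we also prove that the entropy, integrated over the logarithm of the loop gain, is at most $4\pi$ times the excess in any dimension, with equality for scalar loops.
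\end{abstract}

\section{Introduction}

The phase plot of a stable minimum-phase single-input single-output (SISO) loop tells a designer more than whether the line $-180^\circ$ is crossed. If it is never reached, every loop gain is safe. If the curve dips just below the line over a short band, some gains destabilize the loop, but one expects the instability to be mild. This paper turns that expectation into a theorem for MIMO systems.

Chen, Wang, Khong and Qiu \cite{CWKQ19} defined the phase response of a MIMO system through the matrix phases of \cite{WCKQ}. Their small phase theorem states that the feedback interconnection of stable frequency-wise sectorial systems $G$ and $H$ is stable if
\begin{equation}\label{spc}
\overline\phi(G(j\omega))+\overline\phi(H(j\omega))<\pi\quad\text{at all frequencies.}
\end{equation}
It has since been extended to semi-stable and semi-sectorial systems \cite{CWKQ24}, combined with gain information \cite{ZCQ,LZQ}, and adapted to cyclic loops \cite{cyclic}. Recent work treats uncertainty described by scaled relative graphs \cite{ZZBC,YCQ} and real perturbations \cite{KMQR}. For matrices of which only the phases are known, the threshold $\pi$ cannot be relaxed \cite{WCKQ,RMCQK}. These results decide whether stability, or nonsingularity, can be guaranteed. We know of none that uses phases to bound the unstable poles once the guarantee is lost.

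We prove such a bound for $m\times m$ real rational systems that are analytic and sectorial in the open right half plane. It uses all $m$ phase sums $\psi_i=\phi_i(G)+\phi_i(H)$. Fix a reference point in the half plane. Let $h$ be the corresponding entropy of the unstable closed-loop poles, $E$ the Poisson-weighted excess of the $|\psi_i|$ over $\pi$, and $\delta_i$ the Poisson average of $\psi_i$. If $\overline\delta=\max_i|\delta_i|<\pi$, then
\[
h\le 2\sqrt{\Gamma E}+2E,\qquad \Gamma=\sum_{i=1}^m\sec\frac{\delta_i}{2}.
\]
If in addition $|\psi_i|\le2\pi$ on the imaginary axis, then
\[
\sinh^2\frac{h}{2m}\le\frac{\sin(E/m)}{\cos(\overline\delta/2)}.
\]
Both assumptions hold automatically at real reference points for the systems of \cite{CWKQ19}, with $\omega=\infty$ counted as a frequency. The small phase theorem is the case $E=0$. We prove a finer form of the second inequality and show that, at real reference points, it is attained for every possible $\delta$ when $E$ is small. We also show that averaging over the loop gain gives a bound that is linear in $E$ and independent of $m$.

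The proofs combine the majorization theorem of \cite{WCKQ} with classical function theory. Poisson--Jensen formulas are standard in the study of feedback limitations \cite{FL}. Proving sharp inequalities with a specially built subharmonic function is a method of Pichorides \cite{Pich}, and symmetric slit domains are the familiar extremals of Baernstein's theory \cite{Baern}. The scalar identity behind our gain average is a Cartan-type formula of the kind used by Ess\'en, Shea and Stanton \cite{ESS}. Our contribution is the explicit test functions, their use on the eigenloci of a MIMO loop, and the resulting bounds and extremal systems.

Section II recalls matrix phases, and Section III defines the phase excess and the entropy. Section IV constructs the test functions. The main theorem is in Section V, its sharpness in Section VI, and the gain average in Section VII. Section VIII concludes. We write $\Pi=\{s:\Re s>0\}$, $\mathbb S_\alpha=\{w:|\Im w|<\alpha\}$ and $x_+=\max\{x,0\}$. The variable $w$ is always split as $w=\rho+jy$.

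\section{Phases of a Sectorial Matrix}

A matrix $A\in\mathbb C^{m\times m}$ is \emph{sectorial} (``cramped'' in \cite{CWKQ19}) if its numerical range $W(A)=\{x^*Ax:\|x\|=1\}$ omits the origin. It then factors as
\[
A=T^*\operatorname{diag}(e^{j\phi_1},\dots,e^{j\phi_m})\,T,\qquad \phi_1\ge\dots\ge\phi_m>\phi_1-\pi,
\]
with $T$ nonsingular. The \emph{phases} $\phi_i=\phi_i(A)$ are unique up to a common multiple of $2\pi$, and $\overline\phi=\phi_1$. The numbers $e^{2j\phi_i}$ are the eigenvalues of $A^{-*}A$, and $\sum_i\phi_i$ is an argument of $\det A$.

For $x,z\in\mathbb R^m$, write $x\prec z$ if the sum of the $k$ largest entries of $x$ is at most that of $z$ for every $k$, with equality for $k=m$. In that case $\sum_iK(x_i)\le\sum_iK(z_i)$ for every function $K$ that is convex on an interval containing the $z_i$ \cite{MOA}.

\begin{lemma}[{\cite[Lemmas 4.1 and 4.4, Theorem 6.2]{WCKQ}}]\label{matrix}
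\begin{enumerate}
\item[(a)] Let $A$ be sectorial. For $X\in\mathbb C^{m\times k}$ of rank $k$, the matrix $X^*AX$ is sectorial with phases in $[\phi_m(A),\phi_1(A)]$, and
$\sum_{i\le k}\phi_i(A)=\max_X\sum_{i\le k}\phi_i(X^*AX)$.
\item[(b)] Let $A_1,A_2$ be sectorial with phases in $(\alpha_1,\alpha_1+\pi)$ and $(\alpha_2,\alpha_2+\pi)$. The eigenvalues of $A_1A_2$ have arguments in $(\alpha_1+\alpha_2,\alpha_1+\alpha_2+2\pi)$, and the vector of these arguments satisfies $\angle\lambda(A_1A_2)\prec\phi(A_1)+\phi(A_2)$.
\end{enumerate}
\end{lemma}

\section{Phase Excess and Closed-Loop Entropy}

Let $\mathfrak S$ be the set of $m\times m$ real rational proper $G$ that have no poles in $\Pi$, are sectorial at every point of $\Pi$, and satisfy $G(1)+G(1)^T>0$. The last condition only fixes a sign. We choose the phases of $G(s)$ continuously on $\Pi$, with values in $(-\pi/2,\pi/2)$ at $s=1$. Poles and zeros on the imaginary axis are allowed, and so are large phases. For instance, $I/s^2$ and $I/(s+1)^5$ belong to $\mathfrak S$.

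Let $\mathfrak S_0$ be the set of $G\in\mathcal{RH}_\infty^{m\times m}$ such that $W(G(j\omega))$ avoids $(-\infty,0]$ for all $\omega\in[-\infty,\infty]$. These are the systems of \cite{CWKQ19}, with $\omega=\infty$ included.\footnote{Infinity cannot be left out. The pair $G=(1-s)/(1+s)$, $H=2$ satisfies \eqref{spc} at all finite frequencies and has a closed-loop pole at $s=3$.} The argument principle, applied to $x^*G(s)x+t$ with $\|x\|=1$ and $t\ge0$, shows that $W(G(s))$ avoids $(-\infty,0]$ throughout $\Pi$. Hence $\mathfrak S_0\subset\mathfrak S$, and members of $\mathfrak S_0$ have phases in $(-\pi,\pi)$.

Fix $G,H\in\mathfrak S$ and put $L=GH$. The \emph{loop phases} are
\[
\psi_i(s)=\phi_i(G(s))+\phi_i(H(s)),\qquad i=1,\dots,m.
\]
By Lemma \ref{matrix}(b), each eigenvalue of $L(s)$ has a unique logarithm $w_i(s)$ whose imaginary part $\theta_i(s)$ lies in $[\psi_m(s),\psi_1(s)]$. As an unordered family, the $w_i(s)$ are continuous in $s$. For a bounded function $x$ on the imaginary axis, write
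\[
P[x](s)=\frac1\pi\int_{-\infty}^\infty\frac{\Re s}{|s-j\omega|^2}\,x(j\omega)\,d\omega .
\]

We use three standard facts about subharmonic functions \cite{Rans}. Isolated points are removable for continuous subharmonic functions. A continuous function that is harmonic on both sides of a line is subharmonic if its normal derivative jumps upward across the line. Finally, a subharmonic function that is bounded above in a half plane or strip is nonpositive if its upper limit is nonpositive at all but finitely many boundary points. We call the last fact the extended maximum principle.

\begin{lemma}\label{loop}
Let $G,H\in\mathfrak S$.
\begin{enumerate}
\item[(a)] The $\psi_i$ are bounded on $\Pi$ and have limits $\psi_i(j\omega)$ at all but finitely many $\omega$. Also $\psi_i(\bar s)=-\psi_{m+1-i}(s)$, and $|\psi_i(\sigma)|<\pi$ for real $\sigma>0$.
\item[(b)] The sums $\psi_1+\dots+\psi_k$ are subharmonic, and the sum with $k=m$ is harmonic. With $\delta_i=P[\psi_i]$, we have $\theta(s)\prec\psi(s)\prec\delta(s)$.
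\item[(c)] Let $O\subset\Pi$ be open. If $F$ is continuous and subharmonic on an open set containing all $w_i(s)$, $s\in O$, then $\sum_iF(w_i(s))$ is subharmonic on $O$. The same holds with ``harmonic'' in place of ``subharmonic''.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For fixed $x\ne0$, the rational function $x^*G(s)x$ has no zeros or poles in $\Pi$. Its continuous argument is therefore bounded, and all phases of $G(s)$ are within $\pi$ of it. If $G(j\omega)$ is finite and nonsingular, the eigenvalues of $G(s)^{-*}G(s)$ converge as $s\to j\omega$. Each phase is then continuous on a half disc and approaches a discrete set, so it converges. The symmetry follows from $G(\bar s)=\overline{G(s)}$. At a real point it gives $\phi_1=-\phi_m<\pi/2$. The same applies to $H$.

(b) For fixed $X$, the sum of the phases of $X^*G(s)X$ is a continuous argument of $\det X^*G(s)X$, hence harmonic. By Lemma \ref{matrix}(a), $\sum_{i\le k}\phi_i(G(s))$ is a continuous maximum of harmonic functions, hence subharmonic. The extended maximum principle now gives $\psi\prec\delta$, and Lemma \ref{matrix}(b) gives $\theta\prec\psi$.

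(c) The eigenvalues are algebraic functions, so the $w_i$ are locally analytic outside a finite set. The sum is continuous, and the exceptional points are removable.
\end{proof}

Define the convex function
\[
f(y)=\sum_{n\ge1}\bigl(|y|-(2n-1)\pi\bigr)_+ ,
\]
which equals $(|y|-\pi)_+$ for $|y|\le3\pi$. The \emph{phase excess} at $s_0\in\Pi$ is
\begin{equation}\label{excess}
E(s_0)=\frac12\,P\Bigl[\sum_{i=1}^m f(\psi_i)\Bigr](s_0).
\end{equation}
At a real point $\sigma$ it equals $\frac1\pi\int_0^\infty\sum_if(\psi_i(j\omega))\frac{\sigma\,d\omega}{\sigma^2+\omega^2}$. It vanishes exactly when $\psi_1(j\omega)\le\pi$ almost everywhere, which is the non-strict form of \eqref{spc}.

The closed-loop poles in $\Pi$ are the zeros of $\det(I+L)$ in $\Pi$. This determinant is not identically zero, because $|\theta_i(1)|<\pi$. Let $\mathcal P$ list these poles with multiplicity, and define the \emph{entropy}
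\begin{equation}\label{entropy}
h(s_0)=\sum_{p\in\mathcal P}g(s_0,p),\qquad g(s_0,p)=\log\left|\frac{s_0+\bar p}{s_0-p}\right|>0 .
\end{equation}
Here $g$ is the Green function of $\Pi$. Under the bilinear map to discrete time that sends $s_0$ to infinity, $e^{h}$ becomes the product of the moduli of the unstable poles. Thus $h$ is the usual topological entropy, or logarithmic Mahler measure, of the closed loop.

\section{Subharmonic Test Functions}

Jensen's formula expresses $h$ through $\log|\det(I+L)|=\sum_i\log|1+e^{w_i}|$, which depends on the gains. We replace $\log|1+e^w|$ by a function that has the same singularities but can be bounded in terms of $\Im w$ alone.

\subsection{From test functions to entropy bounds}

Let $\kappa>0$, $\alpha\in(\pi,\infty]$, and let $K$ be convex on $(-\pi,\pi)$. We call $V$ a \emph{$(\kappa,K)$ test function} on $\mathbb S_\alpha$ if
\begin{enumerate}
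\item[(V1)] $V_0(w)=V(w)-\log|1+e^w|$ extends to a continuous subharmonic function on $\mathbb S_\alpha$;
\item[(V2)] $V(w)\le\kappa f(y)$ on $\mathbb S_\alpha$;
\item[(V3)] $V(w)\ge-K(y)$ for $|y|<\pi$.
\end{enumerate}

\begin{lemma}\label{transfer}
Let $G,H\in\mathfrak S$ have $|\psi_i|<\alpha$ on $\Pi$, and let $V$ be a $(\kappa,K)$ test function on $\mathbb S_\alpha$. If $d\in(-\pi,\pi)^m$ and $\theta(s_0)\prec d$, then
\[
h(s_0)\le2\kappa E(s_0)+\sum_{i=1}^mK(d_i).
\]
\end{lemma}

\begin{proof}
Put $U(s)=\sum_iV(w_i(s))$ and $\Theta(s)=\prod_{p\in\mathcal P}(s-p)/(s+\bar p)$. Then
\[
U-\log|\Theta|=\log\left|\frac{\det(I+L)}{\Theta}\right|+\sum_iV_0(w_i)
\]
is continuous and subharmonic on $\Pi$, by Lemma \ref{loop}(c). By (V2) and $\theta\prec\psi$, we have $U\le\kappa\sum_if(\psi_i)$. Also $|\Theta|\to1$ at the imaginary axis and at infinity. Hence $U-\log|\Theta|$ is bounded above, and its upper limit at $j\omega$ is at most $\kappa\sum_if(\psi_i(j\omega))$, with finitely many exceptions. Since $|\theta_i(s_0)|<\pi$, the point $s_0$ is not in $\mathcal P$. The extended maximum principle gives
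\[
U(s_0)+h(s_0)\le2\kappa E(s_0).
\]
Finally, (V3) and convexity give $-U(s_0)\le\sum_iK(\theta_i(s_0))\le\sum_iK(d_i)$.
\end{proof}

\subsection{A test function on the whole plane}

\begin{lemma}\label{plane}
For each $t>0$ there is a $(\kappa,K)$ test function on $\mathbb C$ with $\kappa=1+1/t$ and $K(y)=\frac t2\sec\frac y2$.
\end{lemma}

\begin{proof}
The relation $2\zeta/t=1/z-z$ defines a conformal map $\zeta\mapsto z$ from $\Pi$ onto the half disc $\{|z|<1,\ \Re z>0\}$. Put
\[
D(\zeta)=\Re(2\artanh z-z)=\artanh\frac{2\Re z}{1+|z|^2}-\Re z\ \ge0 .
\]
Differentiation gives $\frac{d}{d\zeta}(2\artanh z-z)=-z/\zeta$. Since $1/|z|\ge\Re(1/z)\ge2\Re\zeta/t$, this derivative has modulus at most $t/(2(\Re\zeta)^2)$. Integrating along the horizontal ray to infinity, where $D$ vanishes, yields
\begin{equation}\label{Dbound}
0\le D(\zeta)\le\frac{t}{2\Re\zeta}.
\end{equation}

Extend $D$ to $\mathbb C\setminus\{0\}$ by continuity and by $D(-\zeta)=D(\zeta)$. This is consistent because $D(\bar\zeta)=D(\zeta)$. The identity $1-z=2\zeta z/(t(1+z))$ shows that $D+\log|\zeta|$ is continuous at $0$. At $\zeta=j\tau$ with $\tau\ne0,\pm t$, the derivative of $D$ in the direction of $\Pi$ is $|\Im z|/|\tau|$. It equals $1/t$ for $|\tau|<t$ and is at most $1/|\tau|$ otherwise. So the normal derivative of $D$ jumps by at most $2/\max\{t,|\tau|\}$ across the imaginary axis.

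Define $V(w)=\kappa f(y)-D(\cosh(w/2))$. Since
\begin{equation}\label{logid}
\log|1+e^w|=\log|\cosh(w/2)|+\rho/2+\log2,
\end{equation}
$V_0$ is continuous, and it is harmonic off the lines $y\in\pi+2\pi\mathbb Z$. On these lines $\zeta=\cosh(w/2)$ is an imaginary number $j\tau$, and $|d\zeta/dw|=\frac12\sqrt{1+\tau^2}$. Apart from isolated points, the normal derivative of $V_0$ therefore jumps by at least
\[
\kappa-\frac{\sqrt{1+\tau^2}}{\max\{t,|\tau|\}}\ge\kappa-\frac{\sqrt{1+t^2}}{t}\ge0 .
\]
This proves (V1). Properties (V2) and (V3) follow from $D\ge0$ and \eqref{Dbound}, because $\Re\cosh(w/2)\ge\cos(y/2)$ for $|y|<\pi$.
\end{proof}

\subsection{The extremal test function on a strip}

For $\varepsilon\in[0,\pi/2]$ and $|y|<\pi$, let
\[
B(\varepsilon,y)=2\arsinh\sqrt{\frac{\sin\varepsilon}{\cos(y/2)}} .
\]
Its derivative
\begin{equation}\label{Bder}
\frac{\partial B}{\partial\varepsilon}=\frac{\cos\varepsilon}{\sqrt{\sin\varepsilon\,(\sin\varepsilon+\cos(y/2))}}
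\end{equation}
decreases strictly from $\infty$ to $0$. Thus $B(\varepsilon,y)-2\kappa\varepsilon$ has a unique maximizer $\varepsilon_\kappa(y)$. As $\kappa$ runs from $0$ to $\infty$, this maximizer decreases continuously from $\pi/2$ to $0$.

\begin{lemma}\label{strip}
For each $\kappa>0$ there is a $(\kappa,K)$ test function on $\mathbb S_{2\pi}$ with
$K(y)=B(\varepsilon_\kappa(y),y)-2\kappa\varepsilon_\kappa(y)$.
\end{lemma}

\begin{proof}
For $\beta>0$ put $b=e^\beta$, $S=\sinh\beta$ and $a=\sqrt{S/b}\in(0,1)$. Choose $\beta$ so that
\[
2\kappa=(bS)^{-1/2}=a/S .
\]

\emph{Step 1: a conformal map.} For $u\in\mathbb S_{\pi/2}$, let $q=\cosh u$ and
\[
r=\sqrt{q^2+S^2}=\sqrt{\cosh(u+\beta)\cosh(u-\beta)} ,
\]
both of which lie in $\Pi$. With principal logarithms, define
\[
\Lambda(u)=2u+\log\cosh(u+\beta)-\log\cosh(u-\beta).
\]
This function is odd and takes values in $\mathbb S_{2\pi}$. Direct computation gives
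\begin{equation}\label{Lam}
\cosh\frac\Lambda2=\frac{bq^2-S}{r}=b\Bigl(r-\frac{S\cosh\beta}{r}\Bigr),\qquad
\Lambda'(u)=\frac{2(q^2+bS)}{r^2}.
\end{equation}
The map $q\mapsto r$ takes $\Pi$ conformally onto $\Pi\setminus(0,S]$. The Joukowski map $r\mapsto b(r-S\cosh\beta/r)$ takes $\Pi$ conformally onto the plane with two opposite rays of the imaginary axis removed, and sends $(0,S]$ onto $(-\infty,-1]$. Moreover, $\cosh u$ maps $\mathbb S_{\pi/2}$ onto $\Pi$, and $\cosh(w/2)$ maps $\mathbb S_{2\pi}$ onto $\mathbb C\setminus(-\infty,-1]$. Each of these two maps identifies only opposite points. As $\Lambda$ is odd, it follows that $\Lambda$ maps $\mathbb S_{\pi/2}$ conformally onto a strip with four slits,
\[
\Omega=\mathbb S_{2\pi}\setminus\{|y|=\pi,\ |\rho|\ge\rho_0\},\qquad\rho_0>0 .
\]
On the imaginary segment,
\begin{equation}\label{vartheta}
\Lambda(jv)=j\vartheta(v),\qquad\vartheta(v)=2v+2\arctan(\tanh\beta\,\tan v),
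\end{equation}
and $\vartheta$ increases from $-2\pi$ to $2\pi$. Consequently $\Re\Lambda(u)$ has the sign of $\Re u$.

\emph{Step 2: the function.} Define $V$ on $\Omega$ by
\[
V(\Lambda(u))=\log\left|\frac{q-a}{q+a}\right|+2\kappa\,\Re\arctan\frac Sq ,
\]
and put $V=0$ on the slits. Then $V$ is even in $\rho$ and in $y$, and $V\le\kappa\pi$. As $w$ approaches a slit, $r$ approaches a nonzero imaginary number. So $q$ approaches an imaginary number of modulus greater than $S$, and $V\to0$. By \eqref{Lam}, $\cosh(w/2)$ is a conformal function of $q$ that vanishes at $q=a$. In view of \eqref{logid}, $V_0$ is harmonic on $\Omega$ and continuous on $\mathbb S_{2\pi}$.

Using $2\kappa S=a$ and $2S^2+a^2=bS$, we find
\[
\frac{d}{dq}\Bigl(\log\frac{q-a}{q+a}+2\kappa\arctan\frac Sq\Bigr)
=\frac{2a}{q^2-a^2}-\frac{a}{r^2}=\frac{a\,(q^2+bS)}{(q^2-a^2)\,r^2}.
\]
Multiplying by $\sinh u/\Lambda'(u)$ gives the gradient of $V$:
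\begin{equation}\label{grad}
V_\rho-jV_y=\frac a2\cdot\frac{\sinh u}{\sinh^2u+1-a^2}.
\end{equation}

\emph{Step 3: proof of (V1).} By symmetry it suffices to consider the slit $y=\pi$, $\rho\ge\rho_0$. For $\xi>\beta$,
\[
\Lambda\Bigl(\xi+\frac{j\pi}2\Bigr)=2\xi+\log\frac{\sinh(\xi+\beta)}{\sinh(\xi-\beta)}+j\pi .
\]
Let $\xi_0>\beta$ solve $\sinh^2\xi_0=bS$. By \eqref{Lam}, the derivative $\Lambda'$ is negative for $\xi\in(\beta,\xi_0)$ and positive for $\xi>\xi_0$. Hence the first interval corresponds to the upper side of the slit, and the second to the lower side. At these points \eqref{grad} gives
\[
V_y=\frac a2\cdot\frac{\cosh\xi}{\cosh^2\xi-1+a^2},
\]
which decreases in $\xi$. So $V_y$ is larger above the slit than below it. The tip is removable, and (V1) follows.

\emph{Step 4: proof of (V2).} If $\Re u>0$, then $\sinh u\in\Pi$. The function $z/(z^2+1-a^2)$ maps $\Pi$ into $\Pi$. By \eqref{grad}, $V_\rho>0$ at the points of $\Omega$ with $\rho>0$. Since $V=0$ on the slits, $V\le0$ on the lines $y=\pm\pi$. These lines cut $\mathbb S_{2\pi}$ into three strips. In each of them $V-\kappa f(y)$ is subharmonic and bounded above. Its upper limits on the boundary are nonpositive, because $V\le\kappa\pi=\kappa f(\pm2\pi)$. The extended maximum principle gives (V2).

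\emph{Step 5: proof of (V3).} Let $|y|<\pi$. Monotonicity in $|\rho|$ gives $V(\rho+jy)\ge V(jy)$ and $V_{\rho\rho}(jy)\ge0$. As $V$ is harmonic near $jy$, the function $-V(jy)$ is convex in $y$. It remains to identify it with $K$.

Write $y=\vartheta(v)$, $q=\cos v$ and $\varepsilon=\arctan(S/q)$. Then
\[
\sin\varepsilon=\frac Sr,\qquad\cos\varepsilon=\frac qr,\qquad\cos\frac y2=\frac{bq^2-S}{r}>0 .
\]
Thus $\sin\varepsilon/\cos(y/2)=a^2/(q^2-a^2)$, and \eqref{Bder} equals $(bS)^{-1/2}=2\kappa$. In other words,
\begin{equation}\label{contact}
\varepsilon_\kappa(y)=\arctan\frac{S}{\cos v},\qquad B(\varepsilon_\kappa(y),y)=\log\frac{\cos v+a}{\cos v-a}.
\end{equation}
Comparison with the definition of $V$ shows that $-V(jy)=K(y)$.
\end{proof}

\section{Quantitative Small Phase Theorem}

\begin{theorem}[Quantitative small phase theorem]\label{main}
Let $G,H\in\mathfrak S$ and $s_0\in\Pi$. Write $h=h(s_0)$ and $E=E(s_0)$. Let $d$ be either $\delta(s_0)$ or $\psi(s_0)$, and assume that $\overline d=\max_i|d_i|<\pi$.
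\begin{enumerate}
\item[(i)] With $\Gamma=\sum_i\sec(d_i/2)$,
\begin{equation}\label{general}
h\le2\sqrt{\Gamma E}+2E .
\end{equation}
\item[(ii)] If $|\psi_i(j\omega)|\le2\pi$ for all $i$ and almost all $\omega$, then $E\le m\pi/2$ and
\begin{equation}\label{sharp}
h\le\max\Bigl\{\sum_{i=1}^mB(\varepsilon_i,d_i):\ 0\le\varepsilon_i\le\frac\pi2,\ \sum_{i=1}^m\varepsilon_i=E\Bigr\}.
\end{equation}
In particular,
\begin{equation}\label{simple}
\sinh^2\frac h{2m}\le\frac{\sin(E/m)}{\cos(\overline d/2)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{loop}(b), $\theta(s_0)\prec d$.

(i) Lemmas \ref{transfer} and \ref{plane} give $h\le2E+2E/t+\Gamma t/2$ for every $t>0$. The infimum over $t$ is \eqref{general}.

(ii) The function $\psi_1$ is subharmonic and at most $2\pi$, and $\psi_1(1)<\pi$. Hence $\psi_1<2\pi$ on $\Pi$, and $\psi_m>-2\pi$ by symmetry. Lemmas \ref{transfer} and \ref{strip} give, for every $\kappa>0$,
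\[
h\le\sum_iB(\varepsilon_\kappa(d_i),d_i)+2\kappa\Bigl(E-\sum_i\varepsilon_\kappa(d_i)\Bigr).
\]
Since $f(\psi_i)\le\pi$, we have $E\le m\pi/2$. If $0<E<m\pi/2$, choose $\kappa$ so that the last term vanishes. If $E=0$, let $\kappa\to\infty$, and if $E=m\pi/2$, let $\kappa\to0$. This proves \eqref{sharp}. As $B$ is concave in $\varepsilon$ and increasing in $|y|$, the maximum in \eqref{sharp} is at most $mB(E/m,\overline d)$. This is \eqref{simple}.
\end{proof}

With $d=\delta(s_0)$, the bounds are computed from the phase plots of $G$ and $H$ alone. At a real point $\sigma$, symmetry gives
\[
\delta_1(\sigma)=-\delta_m(\sigma)=\tfrac12P[\psi_1-\psi_m](\sigma).
\]
So $\overline d<\pi$ whenever $G$ and $H$ are sectorial on the imaginary axis. In particular, for $G,H\in\mathfrak S_0$ both parts of the theorem hold at every $\sigma>0$ with no further assumption. The choice $d=\psi(\sigma)$ is admissible for all $G,H\in\mathfrak S$, by Lemma \ref{loop}(a).

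The small phase theorem of \cite{CWKQ19} is recovered as follows.

\begin{corollary}
If $G,H\in\mathfrak S$ and $\psi_1(j\omega)\le\pi$ for almost all $\omega$, then there is no closed-loop pole in $\Pi$. If $G,H\in\mathfrak S_0$ and \eqref{spc} holds on $[-\infty,\infty]$, then the feedback system is stable.
\end{corollary}

\begin{proof}
We have $E(1)=0$, so \eqref{general} with $d=\psi(1)$ gives $h(1)=0$. Under \eqref{spc}, Lemma \ref{matrix}(b) also shows that $I+L(j\omega)$ is nonsingular for all $\omega\in[-\infty,\infty]$.
\end{proof}

Each pole contributes $\artanh\bigl(2\sigma\Re p/(\sigma^2+|p|^2)\bigr)$ to $h(\sigma)$. The theorem therefore limits both the number and the growth rates of the unstable poles in any compact part of $\Pi$, whatever the orders and gains of $G$ and $H$.

\begin{example}
Let $m=1$ and $G,H\in\mathfrak S$. Suppose that on positive frequencies the loop phase leaves $[-180^\circ,180^\circ]$ only within one octave, and by at most $10^\circ$. Let $\sigma$ be the geometric center of that octave. Then $\delta(\sigma)=0$ and $E(\sigma)\le\frac1{18}\arcsin\frac13$. By \eqref{simple}, $h(\sigma)<0.275$ at every loop gain.
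\end{example}

\section{Sharpness}

We begin with a loop for which equality can be checked by hand.

\begin{example}
Take a double integrator and an undamped pole--zero pair,
\[
G(s)=\frac1{s^2},\qquad H(s)=\frac{s^2+4}{4s^2+1}.
\]
The loop phase is $-2\pi$ for $\frac12<\omega<2$ and $-\pi$ at the other positive frequencies. Thus $\delta(1)=0$ and $E(1)=\arctan2-\arctan\frac12=\arcsin\frac35$. The characteristic polynomial $4s^4+2s^2+4$ has the unstable roots $\sqrt{3/8}\pm j\sqrt{5/8}$. Hence $\sinh^2(h(1)/2)=\frac35=\sin E(1)$.
\end{example}

At a real point, the vector $\delta$ is nonincreasing and satisfies $\delta_i=-\delta_{m+1-i}$. Every such vector in $(-\pi,\pi)^m$ occurs in an extremal loop.

\begin{theorem}\label{extremal}
Let $\sigma>0$, and let $d\in(-\pi,\pi)^m$ be nonincreasing with $d_i=-d_{m+1-i}$. There is $E_0>0$ such that, for every $E\in(0,E_0)$, some $G,H\in\mathfrak S$ with $|\psi_i|\le2\pi$ satisfy $\delta(\sigma)=d$ and $E(\sigma)=E$ and attain equality in \eqref{sharp}. If $d=0$, this holds for every $E\in[0,m\pi/2]$. In all these cases the values $(\delta(\sigma),E(\sigma),h(\sigma))$ are limits of the values for pairs in $\mathfrak S_0$.
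\end{theorem}

\begin{proof}
Rescale the frequency so that $\sigma=1$. For $d=0$, the endpoints $E=0$ and $E=m\pi/2$ are attained by $G=H=I$ and $G=H=I/s^2$. Otherwise choose $\kappa$ with $\sum_i\varepsilon_\kappa(d_i)=E$, and use the notation of Lemma \ref{strip}. Note that $b\to1$ as $E\to0$.

\emph{Construction.} Let $v_i=\vartheta^{-1}(d_i)$ and $\mu_i=\tan(v_i/2)$. The map
\[
M_i(s)=\frac{s-j\mu_i}{1+j\mu_is}
\]
is an automorphism of $\Pi$ with $M_i(1)=e^{-jv_i}$. Put
\[
g_0(s)=\frac1s,\qquad g_1(s)=\frac{s^2+b^2}{s(b^2s^2+1)},\qquad\text{so that}\quad g_0(s)g_1(s)=e^{-\Lambda(\log s)} .
\]
Define $G=Q\operatorname{diag}(g_0\circ M_i)Q^*$ and $H=Q\operatorname{diag}(g_1\circ M_i)Q^*$. Here $Q$ acts as $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\-j&j\end{smallmatrix}\right]$ on each pair of distinct indices $i,m+1-i$, and as $1$ on the middle index if $m$ is odd. Paired entries have conjugate coefficients, so $G$ and $H$ are real rational. They are proper because $|\mu_i|<1<b$.

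\emph{Sectoriality.} Let $\chi(\nu)=\log|(1+\nu)/(1-\nu)|$ for real $\nu$. If $M_i(j\omega)=j\nu$, then $\chi(\nu)=\chi(\omega)-\chi(\mu_i)$. The phases of $g_0(j\nu)$ and $g_1(j\nu)$ are nonincreasing step functions of $\chi(\nu)$, with steps of height $\pi$. The first has its step at $0$, and the second has steps at $0$ and $\pm\chi(b)$. Suppose that
\begin{equation}\label{small}
2\chi(\mu_1)\le\chi(b).
\end{equation}
This always holds if $d=0$. In general it holds for all small $E$, because $0\le v_1\le d_1/2$ and $\chi(b)\to\infty$ as $b\to1$.

Under \eqref{small}, in each of the two diagonal matrices, the boundary phases of the entries are nonincreasing in $i$ and differ by at most $\pi$. Near $\omega=1$ they coincide. The phase differences are bounded harmonic functions, so in $\Pi$ the ordering persists and the differences are less than $\pi$. At $s=1$ the phases are symmetric about $0$. Hence $G,H\in\mathfrak S$, and
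\[
\psi_i(s)=-\Im\Lambda(u_i(s)),\qquad u_i=\log M_i .
\]
These functions are harmonic and bounded by $2\pi$. By \eqref{vartheta}, $\delta_i(1)=\psi_i(1)=d_i$.

\emph{Equality.} The map $u_i$ takes $\Pi$ conformally onto $\mathbb S_{\pi/2}$, with $u_i(1)=-jv_i$. On the boundary of that strip, $f(\Im\Lambda(u))$ equals $\pi$ for $|\Re u|<\beta$ and $0$ for $|\Re u|>\beta$. Its bounded harmonic extension is $2\Re\arctan(S/\cosh u)$. By \eqref{contact}, channel $i$ contributes $\varepsilon_\kappa(d_i)$ to $E(1)$, so $E(1)=E$.

The unstable poles of channel $i$ correspond to $\Lambda(u)=\pm j\pi$, that is, to the two solutions of $\cosh u=a$. Their Green functions in $\mathbb S_{\pi/2}$ add up to $\log|(\cosh u+a)/(\cosh u-a)|$. By conformal invariance and \eqref{contact},
\[
h(1)=\sum_iB(\varepsilon_\kappa(d_i),d_i).
\]
This is the maximum in \eqref{sharp}, since each $\varepsilon_\kappa(d_i)$ maximizes $B(\varepsilon,d_i)-2\kappa\varepsilon$.

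\emph{Approximation in $\mathfrak S_0$.} For $0<t<1$, the map $s\mapsto s_t=(s+t)/(1+ts)$ sends the closed right half plane, including infinity, into a compact subset of $\Pi$. Let $R_t(s)$ be the square root of $L(s_t)$, formed entry by entry in the diagonal basis, with phases $\psi_i(s_t)/2$. These phases lie in $(-\pi,\pi)$ and differ by less than $\pi$. So the numerical range of the normal matrix $R_t(s)$ avoids $(-\infty,0]$.

The function $R_t$ is real on the real axis and analytic on the closed half plane including infinity. Its Taylor polynomials in $(1-s)/(1+s)$ therefore converge to it uniformly there, and eventually belong to $\mathfrak S_0$. Use a sufficiently accurate one for both systems, and let $t\to0$. Then $\delta(1)$ and $E(1)$ converge by dominated convergence. The lower limit of $h(1)$ is at least the extremal value by Hurwitz's theorem, and its upper limit is at most that value by \eqref{sharp}.
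\end{proof}

As $E\to0$, the right side of \eqref{sharp} is $2\sqrt{\Gamma E}\,(1+o(1))$. Thus the leading term of \eqref{general} is also best possible at real points. This includes the square root, the growth with $m$, and the dependence on each $\delta_i$.

\section{Averaging over the Loop Gain}

Replacing $H$ by $kH$ with $k>0$ leaves all phases unchanged. Let $\mathcal P_k$ and $h_k$ be the unstable poles and the entropy of the resulting loop. Theorem \ref{main} bounds each $h_k$. The next result shows that values close to that bound can occur only for a limited set of gains.

\begin{theorem}\label{average}
Let $G,H\in\mathfrak S$, $\sigma>0$ and $\psi_{\rm av}=\frac1m\sum_i\psi_i$. Then
\begin{equation}\label{avg}
2\pi m\,P[f(\psi_{\rm av})](\sigma)\le\int_0^\infty h_k(\sigma)\,\frac{dk}k\le4\pi E(\sigma).
\end{equation}
Moreover,
\begin{equation}\label{area}
\int_0^\infty\sum_{p\in\mathcal P_k}\arcsin\frac{\Re p}{|p|}\,\frac{dk}k\le2\int_0^\infty\sum_{i=1}^mf(\psi_i(j\omega))\,\frac{d\omega}\omega .
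\end{equation}
For $m=1$ all three inequalities are equalities.
\end{theorem}

\begin{proof}
Put $N(s)=\sum_if(\theta_i(s))$. This function is bounded, continuous and subharmonic. It has limits at all but finitely many points of the imaginary axis, by the argument used for Lemma \ref{loop}(a). Its least harmonic majorant is therefore $P[N]$.

On $\{|\rho|<T\}$, the functions $2\pi f(y)$ and $\int_{-T}^T\log|1+e^{t+w}|\,dt$ have the same distributional Laplacian, namely $2\pi$ times the length measure on the lines $y\in\pi+2\pi\mathbb Z$. Their difference is harmonic there. By Lemma \ref{loop}(c), on any relatively compact open subset of $\Pi$ and for large $T$, the function
\[
2\pi N(s)-\int_{-T}^T\log|\det(I+e^tL(s))|\,dt
\]
is harmonic. Hence the Laplacian of $N$ is the integral, with respect to $dk/k$, of the counting measures of $\mathcal P_k$. The Riesz decomposition \cite{Rans} gives
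\[
N(\sigma)=P[N](\sigma)-\frac1{2\pi}\int_0^\infty h_k(\sigma)\,\frac{dk}k .
\]
Now $N(\sigma)=0$ because $|\theta_i(\sigma)|<\pi$. Convexity and $\theta\prec\psi$ give
\[
mf(\psi_{\rm av})\le N\le\sum_if(\psi_i),
\]
with equality throughout if $m=1$. This proves \eqref{avg}.

To obtain \eqref{area}, integrate the upper bound in \eqref{avg} against $d\sigma/\sigma$. Tonelli's theorem applies, and
\begin{align*}
\int_0^\infty g(\sigma,p)\,\frac{d\sigma}\sigma&=4\sum_{n\ge1,\ n\text{ odd}}\frac{\cos(n\angle p)}{n^2}=\pi\arcsin\frac{\Re p}{|p|},\\
\int_0^\infty E(\sigma)\,\frac{d\sigma}\sigma&=\frac12\int_0^\infty\sum_if(\psi_i(j\omega))\,\frac{d\omega}\omega . \qedhere
\end{align*}
\end{proof}

When $|\psi_i|\le3\pi$, the integral on the right of \eqref{area} is the area by which the loop phase curves leave $[-\pi,\pi]$ on a Bode plot with abscissa $\log\omega$. The quantity $\Re p/|p|$ is the negative of the damping ratio of $p$. So this area bounds the negative damping accumulated along the whole root locus, and for a SISO loop it determines it exactly. The lower bound in \eqref{avg} gives a converse for a fixed pair: if $|\psi_{\rm av}|>\pi$ on a frequency interval, then some gain destabilizes the loop.

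\section{Conclusion}

For real rational systems that are analytic and sectorial in the open right half plane, the small phase theorem is the zero-excess case of an inequality between phase excess and closed-loop entropy. With loop phases in $[-2\pi,2\pi]$ and a real reference point, the inequality is attained for small excess in every dimension, and for all values of the excess when the averaged loop phases vanish.

These results bound instability and leave the stability threshold $\pi$ unchanged. They do not cover systems with poles or zeros in the open right half plane, or systems that are only semi-sectorial there. We have not determined the exact worst case at a fixed gain when the loop phases exceed $2\pi$ in modulus, or when the excess is large and $\delta\neq0$. Since $E$ is a convex function of the loop phases, it may also be useful as a design objective when \eqref{spc} cannot be met.

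\end{document}
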